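# The Cost of Finding the k-Best Marginal Equivalence Classes of Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Tian (2014) list the $k$ best Markov equivalence classes of Bayesian networks on $n$ variables in time $k2^n n^{O(1)}$, so merging equivalent networks costs almost nothing. We determine how far this extends when only some variables are of interest. We merge two networks if they encode the same conditional independences among those variables, and we score a class by its best member. Let $h$ be the number of remaining variables. For every decomposable score and every $k\ge2$, we find the $k$ best classes in time $2^n n^{O(1)}k^{O(h+1)}$. Under the Exponential Time Hypothesis, the exponent of $k$ must grow linearly in $h$, even if any factor $2^{O(n)}$ is allowed. The lower bound holds for the BIC score on binary data with $2^{O(n)}$ samples.

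## Introduction

A Bayesian network describes the dependences among a set of variables by a directed acyclic graph (DAG). The DAG is commonly learned by maximizing a score, which dynamic programming (DP) does in time $2^n n^{O(1)}$ (Silander and Myllymäki 2006). With limited data many DAGs score almost equally well. A ranked list then shows which conclusions are stable and which have serious competitors.

Tian, He, and Ram (2010) extended the DP to the $k$ best DAGs. Their lists contain many Markov equivalent entries. Chen and Tian (2014) removed this redundancy with *kBestEC*, which finds the $k$ best equivalence classes (ECs) in time $k2^n n^{O(1)}$. Later methods gained speed in practice by searching a tree of ECs (Chen, Choi, and Darwiche 2016), or by using integer programming to collect all DAGs near the optimum (Liao et al. 2019).

A second kind of redundancy remains. An analyst may measure $n$ variables but care about the relations within a subset $O$, such as the genes of one pathway. The other $h=n-|O|$ variables belong in the model because they may be confounders or mediators. A list of ECs can then be filled with networks that all say the same thing about $O$. The natural remedy is to merge networks with the same conditional independences on $O$, and to rank the resulting *marginal* classes by their best members.

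Existing methods do not do this efficiently. Filtering a ranked list of ECs can take $2^{\Omega(n^2)}$ entries to reach the second marginal class (Corollary 2). Nor can we keep one representative per class at each DP state, as *kBestEC* does. For $x,y\in O$ and $u\notin O$, the graph $x\to u$ and the empty graph on $\{x,u\}$ say the same about $O$. They cease to do so once $y$ is added as a child of $u$. We know of no earlier worst-case bound for the problem below the $2^{O(n^2)}$ of exhaustive search.

In this paper we show that each ignored variable costs a polynomial factor in $k$. Theorem 3 gives a deterministic algorithm with running time $2^n n^{O(1)}k^{O(h+1)}$ for any decomposable score and $k\ge2$. Theorem 4 shows that, under the Exponential Time Hypothesis (ETH), time $2^{O(n)}k^{\delta h}$ is impossible for some constant $\delta>0$. Thus, under ETH, the guarantee of *kBestEC* does not extend to marginal classes, and our exponent is optimal up to a constant factor. The algorithm also lists the $k$ best distinct moral graphs in time $2^n(nk)^{O(1)}$.

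Several ingredients come from earlier work:

- the best-basis form of DP (Bodlaender et al. 2015) and the counting of cuts modulo 2 (Cygan et al. 2011);
- the halving argument for low-degree interpolation, which is folklore (see Wigderson and Yehudayoff 2012 for a related use);
- the splitting of the unlisted solutions into subproblems (Lawler 1972), which we carry out modulo 2;
- the grouping of variables and clauses in the lower bound, which follows Bonamy et al. (2017).

For $h=0$ and $k=2$, a DP that forces a disagreement with the best class appears in arXiv:2612.47709, Appendix E. Our main structural step is Proposition 2. It shows that a *maximal* independence statement about $O$ is a sum of only $14^h$ conditions that can be checked one parent set at a time.

## Preliminaries

Let $V=O\cup H$ be a disjoint union, with $|V|=n$ and $|H|=h$. In a DAG $G$ on $V$, we write $Pa_v$ for the parent set of $v$ and $Fa_v=Pa_v\cup\{v\}$ for its family. The set $An(S)$ consists of $S$ and its ancestors. All variables are measured, and the score is decomposable:
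$$score(G)=\sum_{v\in V}score_v(Pa_v).$$
Our algorithm receives the local scores as a table, and adding or comparing two scores counts as one step. It does not need score equivalence, the property that Markov equivalent DAGs have equal scores.

We write $X\perp Y\mid Z$ for d-separation. It holds when no path between $X$ and $Y$ is active. A path is active if its colliders lie in $An(Z)$ and its other interior nodes lie outside $Z$. In particular, sets are d-separated exactly when their members are pairwise d-separated.

**Definition 1** [*Marginal equivalence*] Two DAGs on $V$ are *$O$-equivalent* if they satisfy the same statements $X\perp Y\mid Z$ for disjoint $X,Y,Z\subseteq O$. The classes of this relation are *$O$-classes*. The score of an $O$-class is the highest score of a member.

**Definition 2** [*The $k$ best $O$-classes*] The task is to output $G_1,\dots,G_k$, where each $G_j$ has maximum score among the DAGs that are not $O$-equivalent to an earlier one. The list ends early if no such DAG remains.

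For $h=0$ and a score-equivalent score, this is the problem of Chen and Tian (2014).

We use two published theorems. For a set $A$ with $An(A)=A$, the *moral graph of $A$* is the undirected graph on $A$ obtained by making each $Fa_v$, $v\in A$, a clique.

**Theorem 1** (Lauritzen et al. 1990) *$X\perp Y\mid Z$ holds if and only if $Z$ separates $X$ from $Y$ in the moral graph of $An(X\cup Y\cup Z)$.*

Call distinct $x,y\in O$ *separable* in $G$ if $x\perp y\mid Z$ for some $Z\subseteq O\setminus\{x,y\}$. Such a $Z$ is a *separator*.

**Theorem 2** (Spirtes and Richardson 1996; Richardson and Spirtes 2002; see Zhang 2007, Section 2) *The d-separations of a DAG within $O$ are the separations of a maximal ancestral graph on $O$, whose nonadjacent pairs are the separable pairs.*

*Two such graphs have the same separations if and only if they have the same adjacencies, the same unshielded colliders, and the same collider status of $b$ on every path that is discriminating for a node $b$ in both.*

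*Consider an unshielded triple with middle node $b$, or a discriminating path for $b$. Its endpoints are nonadjacent, and for any separator $Z$ of them, $b$ is a collider on it if and only if $b\notin Z$.*

We need only the following consequence.

**Proposition 1** *If two DAGs have the same separable pairs, and each such pair has a separator valid in both, then the DAGs are $O$-equivalent.*

*Proof.* The two ancestral graphs have the same adjacencies. Each collider status in Theorem 2 is determined in both graphs by a common separator of the endpoints. □

## Finding the k-best Marginal Equivalence Classes

Suppose $G_1,\dots,G_j$ have been found. We obtain $G_{j+1}$ in three steps.

1. For each $G_i$, build tests that detect every way of differing from it on $O$.
2. Combine the tests into selectors, which reduce avoiding $j$ classes to avoiding one.
3. Optimize the score subject to one selector and one test.

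Functions with values in $\{0,1\}$ are added and multiplied in the field $\mathbb F_2$.

**Definition 3** [*Box*] A *box* is a function on DAGs of the form $\prod_{v\in V}\phi_v(Pa_v)$, where each $\phi_v$ takes values in $\{0,1\}$.

The constant 1 is a box, and so is any product of boxes. In all our boxes, each $\phi_v$ can be evaluated in time polynomial in $n$.

### Tests

An ordinary d-separation statement may depend on long paths through $O$. Maximal statements avoid this difficulty because they fix the role of every node of $O$.

**Definition 4** [*Split*] A *split* is a triple $\tau=(X,Y,Z)$ of disjoint subsets of $O$ with $X,Y\ne\emptyset$. Let $R=O\setminus(X\cup Y\cup Z)$. A DAG *passes* $\tau$ if $X\perp Y\mid Z$ and, for every $v\in R$, both $v\not\perp X\mid Z$ and $v\not\perp Y\mid Z$. We write $f_\tau$ for the indicator of passing.

By definition, $f_\tau$ is constant on each $O$-class.

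**Proposition 2** *For every split $\tau$, the function $f_\tau$ is a sum of $14^h$ explicitly given boxes.*

*Proof.* Fix a DAG $G$. Let $A=An(X\cup Y\cup Z)$, and let $M$ be the moral graph of $A$ with $Z$ deleted. Give each node a label $\lambda(v)\subseteq\{1,2\}$. Nodes of $Z$ get $\emptyset$. For $v\notin Z$, put $1\in\lambda(v)$ if $v\in X$ or $v\not\perp X\mid Z$, and define membership of 2 in the same way using $Y$. We first establish two facts. By symmetry it suffices to prove each for the element 1.

(a) *Suppose $X\perp Y\mid Z$ and $v\in A\setminus Z$. Then $1\in\lambda(v)$ if and only if the component of $v$ in $M$ meets $X$. The same holds for 2 and $Y$.*

This is clear for $v\in X$. Otherwise, the forward direction follows from Theorem 1, since $An(\{v\}\cup X\cup Z)\subseteq A$. Conversely, take a path in $M$ from $v$ to $X$. Each of its edges lies in a family $Fa_p$ with $p\in A$. If $p\notin An(X\cup Z)$, then $p$ has a directed path to $Y$ that avoids $Z$. This would connect $X$ to $Y$ in $M$, contrary to Theorem 1. So the whole path lies in the moral graph of $An(X\cup Z)$, and $v\not\perp X\mid Z$.

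(b) *If $v\notin A$, then $\lambda(v)=\bigcup_{p\in Pa_v}\lambda(p)$.*

An active path from $v$ to $X$ must begin with an edge $v\leftarrow p$. Otherwise $v$ would be an ancestor of $X$ or of a collider on the path, and would lie in $A$. The remainder of the path shows that $1\in\lambda(p)$. Conversely, let $1\in\lambda(p)$ for a parent $p$, so that $p\notin Z$. Take an active path from $p$ to $X$, of length zero if $p\in X$. If it contains $v$, use the part starting at $v$. If not, prepend $v\leftarrow p$. Either path is active.

Now consider pairs $(K,\mu)$, where $K\subseteq H$ and $\mu$ assigns a subset of $\{1,2\}$ to each node of $H$, with $|\mu(u)|\le1$ for $u\in K$. Extend $\mu$ to $O$ by the values $\{1\},\{2\},\emptyset,\{1,2\}$ on $X,Y,Z,R$ respectively. Put
$$A'=X\cup Y\cup Z\cup K,\qquad K^+=\{u\in K:\mu(u)\neq\emptyset\}.$$
Call the pair *valid* if:

- (C1) for every $v\in A'$, we have $Pa_v\subseteq A'$ and $\mu$ is constant on $Fa_v\setminus Z$;
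- (C2) for every $v\notin A'$, we have $\mu(v)=\bigcup_{p\in Pa_v}\mu(p)$;
- (C3) every node of $K$ has a child in $A'$;
- (C4) in the moral graph of $A'$ with $Z$ deleted, no component is contained in $K^+$.

Suppose $G$ passes $\tau$. By (a), $\lambda$ is constant on components of $M$, and no node of $A$ has label $\{1,2\}$. Hence $R\cap A=\emptyset$. By (a) and (b), the pair $(A\cap H,\lambda|_H)$ is valid.

Conversely, let $(K,\mu)$ be valid. Condition (C1) gives $A\subseteq A'$, and (C3) with acyclicity gives $A'\subseteq A$. By (C1), $\mu$ is constant on components of $M$, so $X\perp Y\mid Z$. By (C4), a component labelled $\{1\}$ meets $X$ and one labelled $\{2\}$ meets $Y$. Thus (a) gives $\mu=\lambda$ on $A$. Induction along a topological order, using (b) and (C2), gives $\mu=\lambda$ everywhere. In particular $\lambda=\{1,2\}$ on $R$, so $G$ passes $\tau$.

There is therefore exactly one valid pair if $G$ passes, and none otherwise.

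For each $(K,\mu)$, each $J\subseteq K$ and each $Q\subseteq K^+$, form the box that requires (C1), (C2), and the following for every $v\in A'$:
$$Pa_v\cap J=\emptyset,\qquad Fa_v\setminus Z\ \text{ is contained in $Q$ or disjoint from $Q$.}$$
Fix $(K,\mu)$ satisfying (C1) and (C2). Let $c$ count the nodes that violate (C3), and let $c'$ count the components that violate (C4). The box is satisfied exactly when $J$ is a set of such nodes and $Q$ is a union of such components. There are $2^{c+c'}$ choices, an odd number exactly when $(K,\mu)$ is valid. So the boxes sum to $f_\tau$.

A node of $H$ has 4 possible states outside $K$, 2 in $K\setminus K^+$, and 8 in $K^+$. This gives $14^h$ boxes. □

Splits will detect the loss of an independence. A second kind of test detects a newly separable pair. It is a form of the inducing-path criterion of Verma and Pearl (1990).

**Definition 5** [*Barrier*] A *barrier* is a triple $\beta=(x,y,U)$ with distinct $x,y\in O$ and $U\subseteq H$. A family *crosses* $\beta$ if it meets both $U\cup\{x\}$ and $(H\setminus U)\cup\{y\}$. A DAG *respects* $\beta$ if no node of $An(\{x,y\})$ has a crossing family.

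**Proposition 3** *The nodes $x,y$ are separable in $G$ if and only if $G$ respects some barrier $(x,y,U)$. In that case $(An(\{x,y\})\cap O)\setminus\{x,y\}$ is a separator.*

*Proof.* Take the moral graph of $An(\{x,y\})$ and delete the nodes of $O\setminus\{x,y\}$. If $G$ respects a barrier, no remaining edge joins its two sides. By Theorem 1 the stated set is then a separator. Conversely, if there is a separator, Theorem 1 shows that $x$ and $y$ lie in different components of the remaining graph. Let $U$ consist of the nodes of $H$ in the component of $x$. Families are cliques, so $G$ respects $(x,y,U)$. □

For a listed DAG $G_i$, let $\Gamma_i$ contain all barriers $(x,y,U)$ such that $x,y$ are not separable in $G_i$.

Also build a set $T_i$ with one split for each pair $x,y$ that is separable in $G_i$. Start from $(\{x\},\{y\},Z)$, with $Z$ from Proposition 3. While some $v\in R$ satisfies $v\perp Y\mid Z$ or $v\perp X\mid Z$ in $G_i$, move it to $X$ in the first case and otherwise to $Y$. Each move preserves $X\perp Y\mid Z$, so $G_i$ passes the final split. Each split takes polynomial time to build. We have $|T_i|\le n^2$ and $|\Gamma_i|\le n^22^h$.

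**Proposition 4** *A DAG $G$ is not $O$-equivalent to $G_i$ if and only if it fails a split in $T_i$ or respects a barrier in $\Gamma_i$. Moreover, if $G_i$ and $G_l$ are not $O$-equivalent, then $f_\tau(G_i)\ne f_\tau(G_l)$ for some $\tau\in T_i\cup T_l$.*

*Proof.* Either event exhibits a difference on $O$. If neither occurs, each pair separable in $G_i$ has a separator valid in both DAGs, and by Proposition 3 no other pair is separable in $G$. Proposition 1 then gives equivalence. For the second claim, if $G_i$ and $G_l$ agree on $T_i\cup T_l$, each passes the splits of the other. Proposition 1 applies again. □

### Selectors

Imposing one test for each listed class would multiply $j$ sums of boxes. The next proposition needs only $\log_2j$ factors. A *literal* of a function $f$ is $f$ or $1+f$.

**Proposition 5** *Let $\mathcal T$ be a set of $\{0,1\}$-valued functions that distinguishes every two of $G_1,\dots,G_j$. There are functions $e_1,\dots,e_j$ such that*
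$$e_i(G_l)=1\iff i=l,\qquad\text{and}\qquad \sum_{i=1}^je_i(G)=1\ \text{ for every DAG }G. \tag{1}$$
*They are linear combinations of a common list of $j$ products, each of at most $\log_2j$ literals from $\mathcal T$. They can be constructed in polynomial time from the values $f(G_l)$.*

*Proof.* For $j=1$ take $e_1=1$. Otherwise choose a literal $z$ that equals 1 on a nonempty set $S_1$ of at most $j/2$ of the DAGs. Let $S_0$ be the rest. Recursively obtain functions $e'_l$ for $S_1$ and $e''_i$ for $S_0$, and set
$$e_l=z\,e'_l\quad(l\in S_1),\qquad e_i=e''_i+\sum_{l\in S_1}e''_i(G_l)\,e_l\quad(i\in S_0).$$
Substitution gives the first part of (1). Since $\sum_ie''_i=1$ identically, we have $\sum_{i\in S_0}e_i=1+\sum_{l\in S_1}e_l$, which is the second part. There are $|S_0|+|S_1|$ products. Those that gained the factor $z$ have at most $1+\log_2(j/2)$ literals. □

We take $\mathcal T=\{f_\tau:\tau\in T_1\cup\dots\cup T_j\}$, which Proposition 4 allows. The *selectors* $e_i$ are then constant on $O$-classes. A literal is a sum of at most $14^h+1\le2^{4h+1}$ boxes. Hence each of $e_i$ and $e_i(1+f_\tau)$ is a sum of at most
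$$k\,(2^{4h+1})^{1+\log_2k}\le(2k)^{4h+2} \tag{2}$$
boxes.

### Optimization

Let $F$ be a sum of $r$ boxes. We want a best DAG with $F(G)=1$. Boxes can cancel, so we cannot optimize over them separately.

Collect the factors of the boxes into vectors $\phi_v(P)\in\mathbb F_2^r$. The vector $\phi(G)$ of a DAG on $W\subseteq V$ is the coordinatewise product of $\phi_v(Pa_v)$ over $v\in W$. Its score is the corresponding sum of local scores. For $W=V$, the coordinates of $\phi(G)$ sum to $F(G)$.

Given items with scores and vectors, *Reduce* scans them in nonincreasing order of score. It keeps an item if its vector is outside the span of those already kept. At most $r$ items survive.

Algorithm 1 uses Reduce where *kBestEC* keeps the top $k$. As in that algorithm, $G\oplus_sP$ denotes $G$ with a new sink $s$ whose parent set is $P$. If no barrier is supplied, only the first parent table is used.

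**Algorithm 1** BestDAG$(F,\beta)$

```
1: for all s ∈ V and C ⊆ V∖{s}, by increasing |C| do
2:    All_s(C) ← Reduce({C} ∪ ⋃_{c∈C} All_s(C∖{c}))
3:    Compute Safe_s(C) by the same recurrence,
      omitting the item C if C∪{s} crosses β = (x,y,U)
4: Best(∅) ← {empty DAG}
5: for all nonempty W ⊆ V, by increasing |W| do
6:    for all s ∈ W do
7:       L_s ← All_s(W∖{s}) if there is no barrier or {x,y} ⊆ W∖{s};
         otherwise L_s ← Safe_s(W∖{s})
8:    Best(W) ← Reduce({G ⊕_s P : s ∈ W, G ∈ Best(W∖{s}), P ∈ L_s})
9: return a best G ∈ Best(V) with F(G) = 1, if there is one
```

**Proposition 6** *Algorithm 1 returns a best DAG among those that satisfy $F(G)=1$ and respect $\beta$ (if supplied), or reports that none exists. It takes time $2^nn^{O(1)}r^4$.*

*Proof.* Say that $\mathcal B\subseteq\mathcal A$ *represents* $\mathcal A$ if the vector of each item of $\mathcal A$ is a sum of vectors of items in $\mathcal B$ that score at least as well. Reduce returns a representing subset. Representation is transitive and is preserved by unions. By induction, $All_s(C)$ represents all parent sets within $C$, and $Safe_s(C)$ represents those whose family does not cross $\beta$.

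Let $\mathcal D(W)$ be the DAGs on $W$ that can be built by adding sinks, with crossing families allowed only after both $x$ and $y$ are present. Then $\mathcal D(V)$ is exactly the set of DAGs respecting $\beta$. Indeed, no ancestor of $x$ or $y$ can be added after both. Conversely, a DAG respecting $\beta$ can be built with $An(\{x,y\})$ first. Without a barrier, let $\mathcal D(W)$ contain all DAGs on $W$.

If $\phi(G)=\sum_a\phi(G^a)$ and $\phi_s(P)=\sum_b\phi_s(P^b)$, then
$$\phi(G\oplus_sP)=\sum_{a,b}\phi(G^a\oplus_sP^b).$$
Scores are additive, so representation is preserved by the combination in line 8. By induction, $Best(W)$ represents $\mathcal D(W)$. Now let $G\in\mathcal D(V)$ have $F(G)=1$. Since $F$ is linear in the vector, some $G'\in Best(V)$ has $F(G')=1$ and $score(G')\ge score(G)$.

There are $O(n2^n)$ calls to Reduce. Each sorts $O(nr^2)$ items and spends $O(r^2)$ operations per item on Gaussian elimination. □

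Algorithm 2 puts the three steps together.

**Algorithm 2** Finding the $k$ best $O$-classes

```
1: G_1 ← BestDAG(1, no barrier)
2: for j = 1, …, k−1 do
3:    Build T_j, Γ_j, and selectors e_1, …, e_j for G_1, …, G_j
4:    for i = 1, …, j do
5:       for all τ ∈ T_i do call BestDAG(e_i·(1+f_τ), no barrier)
6:       for all β ∈ Γ_i do call BestDAG(e_i, β)
7:    if no call returned a DAG then stop
8:    G_{j+1} ← a highest-scoring DAG returned in lines 5–6
```

**Theorem 3** *For every decomposable score, Algorithm 2 finds the $k$ best $O$-classes in time $2^nn^{O(1)}(2k)^{17h+10}$. For $k\ge2$ this is $2^nn^{O(1)}k^{O(h+1)}$.*

*Proof.* Let $G$ be feasible for a call with index $i$. By Proposition 4, it is not $O$-equivalent to $G_i$. It is not $O$-equivalent to any other $G_l$ either, because $e_i(G)=1$, $e_i(G_l)=0$, and $e_i$ is constant on $O$-classes.

Conversely, let $G$ lie outside all listed classes. By (1), $e_i(G)=1$ for some $i$. By Proposition 4, $G$ is feasible for a call with that index. The feasible sets of the calls therefore cover exactly the DAGs in unlisted classes, and Proposition 6 shows that line 8 is correct.

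There are $O(k^2n^22^h)$ calls. By (2) and Proposition 6, each takes time $2^nn^{O(1)}(2k)^{16h+8}$. Building the tests and selectors fits within the same total. □

The method applies to other summaries of a DAG. The moral graph, for example, records the Markov blanket of every variable.

**Corollary 1** *For every decomposable score, the $k$ best distinct moral graphs on $V$, each scored by its best DAG, can be found in time $2^n(nk)^{O(1)}$.*

*Proof.* The indicator $f_{xy}$ that no family contains both $x$ and $y$ is a single box. Two DAGs have the same moral graph exactly when all $f_{xy}$ agree. Build the selectors from these functions. Replace lines 5–6 by calls with $F=e_i\,(f_{xy}+f_{xy}(G_i))$ for all pairs $x,y$. Each such $F$ is a sum of at most $2k^2$ boxes, and the proof of Theorem 3 applies. □

## A Matching Lower Bound

We construct instances whose top-scoring DAGs fall into at most $k$ classes, but where deciding whether one particular class occurs encodes a formula with $\Omega(h\log k)$ variables.

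### The Networks

Let $t\ge2$ and $m\ge1$, and put
$$O=\{x_1,\dots,x_t,y_1,\dots,y_t\},\qquad H=\{u_1,\dots,u_m,a,a',b\}.$$
Thus $h=m+3$ and $n=2t+h$. Write $[t]=\{1,\dots,t\}$. For sets $A_1,\dots,A_m\subseteq[t]$ and $B_1,\dots,B_t\subseteq[m]$, define the DAG $G(A,B)$ by
$$Pa_{u_j}=\{a,a'\}\cup\{x_i:i\in A_j\},$$
$$Pa_{y_i}=\{b\}\cup\{x_l:l\ne i\}\cup\{u_j:j\in B_i\}.$$
The other nodes have no parents. Let $Hit(A,B)$ be the set of $i$ such that $i\in A_j$ and $j\in B_i$ for some $j$.

**Proposition 7** *The DAGs $G(A,B)$ and $G(A',B')$ are $O$-equivalent if and only if $Hit(A,B)=Hit(A',B')$.*

*Proof.* Any two of the $x_i$ are separated by $\emptyset$. No two of the $y_i$ are separable, since they share the parent $b\in H$. For $l\ne i$, the nodes $x_l$ and $y_i$ are adjacent. If $i\in Hit(A,B)$, a path $x_i\to u_j\to y_i$ makes $x_i,y_i$ inseparable. Otherwise they have no common ancestor and are separated by $\emptyset$. Proposition 1 finishes the proof. □

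### The Scores

Fix nonempty lists $\mathcal A_j$ of subsets of $[t]$ and $\mathcal B_i$ of subsets of $[m]$. A DAG is *conforming* if it equals $G(A,B)$ with all $A_j\in\mathcal A_j$ and all $B_i\in\mathcal B_i$.

For $|S|\ge2$, let $c_G(S)=1$ if some $v\in S$ has $S\setminus\{v\}\subseteq Pa_v$, and let $c_G(S)=0$ otherwise. By acyclicity such a $v$ is unique. The vector $c_G$ is the characteristic imset, which is the same for Markov equivalent DAGs (Studený, Hemmecke, and Lindner 2010). In this section arithmetic is over the reals. Any function
$$\sigma(G)=\sum_{|S|\ge2}w(S)\,c_G(S)=\sum_{v}\ \sum_{\emptyset\ne Q\subseteq Pa_v}w(Q\cup\{v\}) \tag{3}$$
is thus a decomposable, score-equivalent score.

**Proposition 8** *In time $2^{O(n)}$ one can compute integers $w(S)$ of absolute value $2^{O(n)}$ such that $\sigma(G)=t+m$ for conforming $G$, and $\sigma(G)\le t+m-1$ for every other DAG.*

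*Proof.* Let $G^*$ be $G(A,B)$ with all $A_j=[t]$ and all $B_i=[m]$. Below, $v$ ranges over the $t+m$ nodes $u_j$ and $y_i$. Let $C_v$ be the parent set of $v$ in $G^*$, and let $\mathcal F_v$ be its list of conforming parent sets. Put $\alpha(u_j)=a$ and $\alpha(y_i)=b$. Each set in $\mathcal F_v$ contains $\alpha(v)$ and at least one other node. In $G^*$, the node $\alpha(v)$ is adjacent to no other member of $C_v$.

Define $\sigma=\sigma_1-\sigma_2-\Lambda\sigma_3$, where $\Lambda=n3^n+2n^2$ and
$$\sigma_1(G)=\sum_v\sum_{P\in\mathcal F_v}\ \sum_{P\subseteq Q\subseteq C_v}(-1)^{|Q\setminus P|}\,c_G(Q\cup\{v\}),$$
$$\sigma_2(G)=\sum_v\ \sum_{p\in C_v\setminus\{\alpha(v)\}}\big(c_G(\{p,v\})-c_G(\{p,\alpha(v),v\})\big),$$
$$\sigma_3(G)=\sum_{\{p,q\}\text{ nonadjacent in }G^*}c_G(\{p,q\}).$$
Together $\sigma_1$ and $\sigma_2$ have at most $\Lambda$ terms $\pm c_G(S)$. Hence $|w(S)|\le2\Lambda$, and $\sigma(G)\le0$ whenever $\sigma_3(G)>0$.

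Suppose $\sigma_3(G)=0$. Let $\alpha(v)\in Q\subseteq C_v$ with $|Q|\ge2$. Only $v$ can be adjacent to all other members of $Q\cup\{v\}$. So $c_G(Q\cup\{v\})=1$ exactly when $Q\subseteq Pa_v$.

By inclusion–exclusion, $\sigma_1(G)$ therefore counts the nodes $v$ with $Pa_v\cap C_v\in\mathcal F_v$. Each difference in $\sigma_2$ is nonnegative. It is zero exactly when $p,v$ are nonadjacent or $p\to v\leftarrow\alpha(v)$. Thus $\sigma(G)\le t+m$, with equality for conforming DAGs.

If equality holds, then $Pa_v\cap C_v\in\mathcal F_v$ for every $v$, and every edge is directed as in $G^*$. Hence $G$ is conforming. The gap is at least 1 because $\sigma$ is integer-valued. □

The same separation can be produced by data. For $L$ samples of binary variables with empirical entropy $\operatorname{Ent}$, the BIC local score is
$$-L\big(\operatorname{Ent}(P\cup\{v\})-\operatorname{Ent}(P)\big)-2^{|P|}\tfrac{\ln L}{2}.$$

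**Proposition 9** *In time $2^{O(n)}$ one can construct a binary data set with $2^{O(n)}$ samples on which every conforming DAG has a higher BIC score than every nonconforming DAG.*

*Proof.* Let $L=2^{cn}$ for a sufficiently large absolute integer constant $c$, and let $\eta=\sqrt{(\ln L)/L}$. Set $\gamma_S=0$ for $|S|=1$, and
$$\gamma_S=\eta\sqrt{1+w(S)/(2\Lambda)}\qquad(|S|\ge2).$$
For $\xi\in\{-1,1\}^V$ let $\chi_S(\xi)=\prod_{v\in S}\xi_v$. Then
$$p(\xi)=2^{-n}\Big(1+\sum_{S\ne\emptyset}\gamma_S\chi_S(\xi)\Big)$$
is a probability distribution. Choose sample counts that sum to $L$ and are within 2 of $Lp(\xi)$. Rounding cumulative sums computed to $O(n)$ bits achieves this.

The empirical distribution has the same form, with coefficients $\hat\gamma_S$ satisfying $|\hat\gamma_S-\gamma_S|\le2^{n+1}/L$ and $|\hat\gamma_S|\le2\eta$. Its marginal on $W$ is $2^{-|W|}(1+g)$, where $g=\sum_{\emptyset\ne S\subseteq W}\hat\gamma_S\chi_S$ and $|g|\le2^{n+1}\eta\le\frac12$.

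We have $(1+g)\ln(1+g)=g+g^2/2+O(|g|^3)$, and the $\chi_S$ are orthonormal under the uniform distribution. Therefore
$$\operatorname{Ent}(W)=|W|\ln2-\tfrac12\sum_{\emptyset\ne S\subseteq W}\gamma_S^2+O(8^n\eta^3).$$
Here replacing $\hat\gamma_S$ by $\gamma_S$ costs $O(4^n\eta/L)$, which is absorbed because $1/L\le\eta^2$. Substituting into the BIC formula, and using $L\eta^2=\ln L$ and (3), gives
$$\mathrm{BIC}(G)=-n\Big(L\ln2+\frac{\ln L}2\Big)+\frac{\ln L}{4\Lambda}\Big(\sigma(G)+O(n\Lambda8^n\eta)\Big).$$
For large $c$, the error term has absolute value below $1/4$ for every $G$. The claim follows from Proposition 8. □

### The Reduction

ETH asserts that, for some $\varepsilon_0>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\varepsilon_0N})$. Call a CNF formula *sparse* if each clause has one to three literals on distinct variables, and each variable occurs in at most three clauses. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the variable splitting of Tovey (1984), ETH yields an $\varepsilon>0$ such that sparse formulas cannot be decided in time $O(2^{\varepsilon N})$.

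**Proposition 10** *Let $\Phi$ be a sparse formula on $N$ variables, and let $m\ge13$, $q\ge2N/m$ and $t\ge9q$ be integers. In time $2^{O(n)}$ one can build lists such that $\Phi$ is satisfiable if and only if some conforming $G(A,B)$ has $Hit(A,B)=\emptyset$.*

*Proof.* Place the variables greedily into $m$ groups of size at most $q$, keeping variables that share a clause in different groups. At each step at most $N/q\le m/2$ groups are full, and at most 6 are excluded by shared clauses. Since $m\ge13$, a group is available.

Two clauses conflict if they use variables from a common group. A clause uses at most three groups, each of which is used by at most $3q$ clauses, itself included. So it conflicts with fewer than $9q$ others. We can therefore place the clauses greedily into $t$ groups without conflicts. For each pair $(i,j)$, clause group $i$ now contains at most one occurrence of a variable from group $j$.

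For each assignment to variable group $j$, put into $\mathcal A_j$ the set of those $i$ for which this occurrence exists and is a false literal. For each choice of one literal from every clause of group $i$, put into $\mathcal B_i$ the set of variable groups of the chosen literals. An empty group gives the list $\{\emptyset\}$. A clause group has at most $m$ clauses, so each list comes from at most $2^q$ or $3^m$ choices.

By the uniqueness of occurrences, $i\in A_j$ and $j\in B_i$ hold together exactly when the occurrence $(i,j)$ is both chosen and false. Hence $Hit(A,B)=\emptyset$ exactly when every chosen literal is true. □

**Theorem 4** *Assume ETH. There is a constant $\delta>0$ such that, for every constant $C>0$, no algorithm finds the $k$ best $O$-classes in time $O(2^{Cn}k^{\delta h})$. Moreover, there is $c_0=c_0(C)$ such that this remains true under either restriction:*

1. *$h$ is fixed to any one value at least $c_0$;*
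2. *$k$ is fixed to any one value at least $c_0$.*

*These statements hold for score-equivalent integer scores with $O(n)$-bit entries, and for the BIC score on binary data with $2^{O(n)}$ samples.*

*Proof.* Put $\delta=\varepsilon/50$, and suppose such an algorithm exists. Given a sparse formula, build the lists of Proposition 10 and the score of Proposition 8 or 9. Run the algorithm with $k\ge2^t$.

By Proposition 7, at most $2^t$ classes contain conforming DAGs. These classes outrank all others, and their best members are conforming. The formula is therefore satisfiable exactly when the output contains a conforming DAG with empty $Hit$. The whole procedure takes time $O(2^{C'n}k^{\delta h})$, where $C'$ depends only on $C$. It remains to choose the parameters.

*Case 1: $h\ge16$ is fixed.* Take $m=h-3$, $q=\lceil2N/m\rceil$, $t=9q$ and $k=2^t$. Then
$$n\le36N/m+O(1),\qquad h\log_2k\le23N+O(1).$$
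If $m\ge72C'/\varepsilon$, the running time is $O(2^{\varepsilon N})$.

*Case 2: $k\ge2^{81}$ is fixed.* Take $t=\lfloor\log_2k\rfloor$, $q=\lfloor t/9\rfloor$ and $m=\max(13,\lceil2N/q\rceil)$. Then $\log_2k<9q+9\le10q$, so
$$n\le2N/q+O(1),\qquad h\log_2k\le20N+O(1).$$
If $q\ge4C'/\varepsilon$, the running time is again $O(2^{\varepsilon N})$.

For large enough $c_0$, both cases contradict the choice of $\varepsilon$. □

The construction also explains why two simpler approaches fail: filtering a list of ECs, and optimizing within prescribed classes.

**Corollary 2** *(i) For infinitely many $n$, there is a BIC instance whose $2^{(n-3)^2/8}$ best ECs all lie in one $O$-class, although other $O$-classes exist. (ii) Under ETH, the score of the $O$-class of a given DAG cannot be computed in time $2^{o(n^2)}$.*

*Proof.* For (i), take $m=2t$, so that $n=4t+3$. Let each $\mathcal A_j$ contain all subsets of $[t]$, and let $\mathcal B_i=\{\emptyset\}$. The $2^{2t^2}$ conforming DAGs have distinct skeletons, so they lie in distinct ECs. All have empty $Hit$. Apply Propositions 7 and 9.

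For (ii), use Proposition 10 with $m=13+\lceil\sqrt N\rceil$, $q=\lceil2N/m\rceil$ and $t=9q$, so that $n=O(\sqrt N)$. By Propositions 7 and 8, the class with empty $Hit$ has score $t+m$ exactly when the formula is satisfiable. □

## Conclusions and Future Work

Merging Markov equivalent networks leaves the cost of a $k$-best list essentially linear in $k$. Merging networks that agree on all but $h$ variables gives an algorithm with dependence $k^{O(h+1)}$, and under ETH the exponent cannot be sublinear in $h$ while the dependence on $n$ stays single-exponential. In particular, for any fixed $h$ the problem is solvable in time $2^n(nk)^{O(1)}$.

These are worst-case results, and we have not implemented the algorithm. Its constants are large, and for $h=0$ *kBestEC* is faster. The best constant in the exponent of $k$ remains open. Our hard instances use large parent sets and $2^{O(n)}$ samples, so they do not settle the case of a constant bound on the number of parents. Finally, we rank a class by its best member. Ranking marginal classes by total posterior probability is a different problem, which we do not address.

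## References

Bodlaender, H. L.; Cygan, M.; Kratsch, S.; and Nederlof, J. 2015. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* 243:86–111. Preprint arXiv:1211.1505.

Bonamy, M.; Kowalik, Ł.; Pilipczuk, M.; Socała, A.; and Wrochna, M. 2017. Tight lower bounds for the complexity of multicoloring. In *Proceedings of ESA*.

*Causal discovery from batched marginal tables: Information loss, sharp thresholds and finite-sample recovery.* Preprint arXiv:2612.47709.

Chen, E. Y.-J.; Choi, A.; and Darwiche, A. 2016. Enumerating equivalence classes of Bayesian networks using EC graphs. In *Proceedings of AISTATS*, 591–599.

Chen, Y., and Tian, J. 2014. Finding the k-best equivalence classes of Bayesian network structures for model averaging. In *Proceedings of AAAI*.

Cygan, M.; Nederlof, J.; Pilipczuk, M.; Pilipczuk, M.; van Rooij, J. M. M.; and Wojtaszczyk, J. O. 2011. Solving connectivity problems parameterized by treewidth in single exponential time. In *Proceedings of FOCS*.

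Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4):512–530.

Lauritzen, S. L.; Dawid, A. P.; Larsen, B. N.; and Leimer, H.-G. 1990. Independence properties of directed Markov fields. *Networks* 20(5):491–505.

Lawler, E. L. 1972. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science* 18(7):401–405.

Liao, Z. A.; Sharma, C.; Cussens, J.; and van Beek, P. 2019. Finding all Bayesian network structures within a factor of optimal. In *Proceedings of AAAI*.

Richardson, T., and Spirtes, P. 2002. Ancestral graph Markov models. *Annals of Statistics* 30(4):962–1030.

Silander, T., and Myllymäki, P. 2006. A simple approach for finding the globally optimal Bayesian network structure. In *Proceedings of UAI*, 445–452.

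Spirtes, P., and Richardson, T. 1996. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. In *Proceedings of the 6th International Workshop on Artificial Intelligence and Statistics*.

Studený, M.; Hemmecke, R.; and Lindner, S. 2010. Characteristic imset: A simple algebraic representative of a Bayesian network structure. In *Proceedings of PGM*.

Tian, J.; He, R.; and Ram, L. 2010. Bayesian model averaging using the k-best Bayesian network structures. In *Proceedings of UAI*.

Tovey, C. A. 1984. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8(1):85–89.

Verma, T., and Pearl, J. 1990. Equivalence and synthesis of causal models. In *Proceedings of UAI*.

Wigderson, A., and Yehudayoff, A. 2012. Population recovery and partial identification. In *Proceedings of FOCS*.

Zhang, J. 2007. A characterization of Markov equivalence classes for directed acyclic graphs with latent variables. In *Proceedings of UAI*. arXiv:1206.5282.
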